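# On consistent estimation of logistic regression coefficients from separated data with an unknown covariate distribution

Claude

*Autonomous unpublished manuscript*

## Summary

Lewis & Battey (2024) showed that every coefficient of a high-dimensional logistic regression can be estimated consistently, provided that the signal strength is bounded and a consistent estimator of the vector of log odds is supplied. We determine how large the dimension $p$ can be, relative to the sample size $n$, when both provisos are removed and the coefficients are merely bounded. The covariates have an unknown light-tailed distribution whose two-dimensional projections have densities of Hölder smoothness $s$. A single estimator, requiring neither sparsity nor knowledge of $s$, is consistent in the $\ell_\infty$-norm whenever $p=o(n^{a})$, where $a=\min\{(2+s)/(3+s),\,4/5\}$. No estimator permits a larger exponent, and for $s\ge2$ the condition $p=o(n^{4/5})$ is necessary and sufficient. The exponent always exceeds $2/3$, the value at which separation sets in for Gaussian covariates.

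*Some key words*: Binary responses; Complete separation; Minimax lower bound; Polar form; Signal strength.

## 1. Introduction

### 1.1. Background

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)\in\mathbb R^p\times\{-1,1\}$, where
$$
\mathrm{pr}(Y=1\mid x)=F(x^T\beta^*),\qquad F(t)=e^t/(1+e^t).
$$
Write $X$ for the design matrix and $\gamma=\|\beta^*\|_2$ for the signal strength. Maximum likelihood fails when a hyperplane separates the two classes (Albert & Anderson, 1984). For standard Gaussian covariates and $\gamma\ge1$, this happens once $\gamma p$ is large compared with $n$ (Candès & Sur, 2020; Chardon et al., 2024).

Lewis & Battey (2024) proposed a corrected least squares estimator that survives separation. Their main result, Theorem 3, gives $\ell_\infty$-consistency for fixed designs with $p<n$ and $\lambda_{\min}(X^TX/n)$ bounded below. Their Theorem 4 is the analogue for the norm $p^{-1/2}\|\cdot\|_2$. Both rest on two conditions. The first bounds $\beta^*$ in the relevant norm. The second forces $n^{-1/2}\|X\beta^*\|_2$ to be bounded, and requires an estimator $\hat\eta$ with $n^{-1/2}\|\hat\eta-X\beta^*\|_2=o_P(1)$, which they obtain from sparsity.

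The second condition is strong: under it, $(X^TX)^{-1}X^T\hat\eta$ is already consistent in the unscaled $\ell_2$-norm. The first condition alone allows dense coefficient vectors with $\gamma$ of order $p^{1/2}$. We ask when the conclusions of the two theorems can be reached without the second condition, and without a parametric model for the covariates.

### 1.2. Our approach

If the covariate distribution has smoothness $s$, we obtain $\ell_\infty$-consistency for bounded coefficients with $\gamma\le R$, where $R\ge1$, whenever
$$
R=o\big[\min\{n/p^{3/4},\ (n/p)^{1+s/2}\}\big]. \tag{1}
$$
The first term in the minimum cannot be improved, and the second cannot be improved by any power of $n$. Both exceed the separation boundary $n/p$.

The difficulty lies in the length of $\beta^*$. It can be read from the expected perceptron loss at the true direction, which is of order $\gamma^{-2}$. With separated data, however, the direction is known only to accuracy $p/n$. Substituting an estimate inflates the loss by $(p/n)^2$, which swamps the quantity of interest.

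We combine several independent estimates of the direction so that each error enters only linearly. Products of independent, nearly centred errors are smaller than their squares by a factor $p^{-1/2}$, and what remains is a Taylor remainder of order $(p/n)^{2+s}$. Requiring $(p/n)^2\{p^{-1/2}+(p/n)^s\}=o(\gamma^{-2})$ leads to (1). The same device, applied recursively, produces the nearly centred estimates.

### 1.3. Related work

When $p$ is proportional to $n$ and $\gamma$ is bounded, Sur & Candès (2019), Bellec (2022) and Chen et al. (2024) estimate coefficients without sparsity, for Gaussian or closely related designs. Lin et al. (2024) treat general designs by the jackknife, with a bounded parameter and $p$ up to about $n^{2/3}$.

For diverging $\gamma$ and Gaussian covariates, Hsu & Mazumdar (2023) and Matsumoto & Mazumdar (2025) estimate the direction of $\beta^*$ but not its length. Chardon et al. (2024) analyse maximum likelihood for $n\gtrsim\gamma p$, including non-Gaussian designs at a logarithmic cost. The closest work is that of Chen & Mazumdar (2026), who find minimax rates for $\gamma$ and $\beta^*$ when the covariates are standard Gaussian and $n\gtrsim\gamma p$. They remove the quadratic effect of the error in direction by a $U$-statistic. With $\gamma\asymp p^{1/2}$, these guarantees for $\beta^*$ stop at $p\asymp n^{2/3}$, before the data separate.

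Several of our tools are borrowed. Kong & Valiant (2018) showed that a minimal loss can be estimated when its minimiser cannot. Our update is a preconditioned form of that used by Jacques et al. (2013) and Matsumoto & Mazumdar (2025), with the kernel Hessian estimator of Powell (1991). The combination rule is the polar form of a polynomial (Ramshaw, 1989). It is related to the generalised jackknife (Schucany et al., 1971) and to the multilinear bias corrections of Koltchinskii & Li (2023). The lower bounds count sign patterns, as in Long (1995), and match moments along a hidden direction, as in Diakonikolas et al. (2017).

## 2. Notation and framework

Write $Y=\mathrm{sign}(x^T\beta^*+L)$, where $L$ is standard logistic and independent of $x$, and put $u=\beta^*/\gamma$ when $\gamma>0$. Throughout, $2\le p\le n$. For matrices and multilinear forms, $\|\cdot\|_2$ is the operator norm. Define
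$$
\Theta(R,B)=\{\beta\in\mathbb R^p:\|\beta\|_2\le R,\ \|\beta\|_\infty\le B\}.
$$
For $s>0$, let $\bar s=\min(s,1)$. The norm $\|f\|_{C^s(U)}$ is the largest of the suprema over $U$ of the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of these.

**Definition 1.** The distribution $P$ of $x$ belongs to $\mathcal P_s(M)$ if, for every $2\times p$ matrix $O$ with orthonormal rows, $Ox$ has a density $f$ satisfying
$$
f(0)\ge 1/M,\qquad \|f\|_{C^s(U_z)}\le M\exp(-\|z\|_2^2/M)\quad(z\in\mathbb R^2),
$$
where $U_z$ is the closed unit disc centred at $z$.

Positive constants $c$ and $C$ may change between appearances. They depend on fixed quantities such as $s$ and $M$, but never on $n$, $p$, $P$ or $\beta^*$. Definition 1 implies that $x$ is sub-Gaussian, that $f\ge c$ on a disc of radius $c$ about the origin, and that
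$$
|f(t,g)-f(t',g)|\le C|t-t'|^{\bar s}e^{-g^2/M}. \tag{2}
$$

**Example 1.** Let $x=\mu+\tau G$, where $\tau>0$ is fixed, $G\sim N_p(0,I)$, and $\mu$ is an independent random vector whose unit projections have bounded sub-Gaussian norm. The entries of $\mu$ may be discrete and dependent. Then $f(z)$ is the expectation of the $N_2(O\mu,\tau^2I)$ density at $z$. Each derivative of $f$ is bounded by $C\mathbb E\exp(-c\|z-O\mu\|_2^2)\le C\exp(-c\|z\|_2^2)$, and $f(0)\ge c$ by Jensen's inequality. Thus, for every $s$, the distribution lies in $\mathcal P_s(M)$ for some $M$ free of $p$. This includes $N_p(0,\Sigma)$ with eigenvalues bounded above and below.

Once $\gamma$ is unbounded, an eigenvalue condition on the design cannot suffice. If $\min_i|x_i^T\beta^*|\ge2\log n$, then $\beta^*$ and $2\beta^*$ both generate the responses $\mathrm{sign}(X\beta^*)$ with probability at least $1-1/n$.

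## 3. Limits to estimation with separated data

**Theorem 1.** *Fix $s,B>0$, and let $M$ exceed a constant depending only on $s$. Let $n\to\infty$ with $B\le R\le Bp^{1/2}$, and suppose that either*

*(a) $\liminf Rp^{3/4}/n>0$, or*

*(b) $R\ge n^{\xi}(n/p)^{1+s/2}$ for some fixed $\xi>0$.*

*Then there exists $t>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P_s(M)}\ \sup_{\beta^*\in\Theta(R,B)}\mathrm{pr}(\|\hat\beta-\beta^*\|_\infty\ge t)\ge 1/4 .
$$
*The same holds with $R^{-1}\|\cdot\|_2$ in place of $\|\cdot\|_\infty$.*

The obstruction in (a) is present even for standard Gaussian covariates. That in (b) is the cost of not knowing $P$. A small, smooth change in the covariate density near the decision boundary can conceal a doubling of every coefficient.

## 4. Preliminary results

Define
$$
\Lambda(v)=\mathbb E|x^Tv|,\qquad D(v)=\mathbb E(|x^Tv|-Yx^Tv).
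$$
Thus $D$ is twice the expected perceptron loss. It differs from $\Lambda$ by a linear function, and $\nabla D(v)=\mathbb E[x\{\mathrm{sign}(x^Tv)-Y\}]$. The first result shows that $D$ is smooth, with constants free of the dimension and of the signal strength.

**Proposition 1.** *Let $P\in\mathcal P_s(M)$. For $3/4\le\|v\|_2\le2$ there are polynomials $T_v$ of degree at most $\lceil s\rceil+1$, whose derivatives at the origin have operator norm at most $C$, with the following properties. If $1\le\|v\|_2\le3/2$ and $\|d\|_2\le1/8$, then*
$$
|\Lambda(v+d)-T_v(d)|\le C\|d\|_2^{2+s},\qquad \|\nabla\Lambda(v+d)-\nabla T_v(d)\|_2\le C\|d\|_2^{1+s},
$$
*and $H(v)=\nabla^2T_v(0)$ satisfies $\|H(v+d)-H(v)\|_2\le C\|d\|_2^{\bar s}$. If $v$ and $a$ are orthonormal and $f$ is the density of $(x^Tv,x^Ta)$, then*
$$
a^TH(v)a=2\int g^2f(0,g)\,dg\ge c.
$$

The next result relates $D$ to the length of $\beta^*$.

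**Proposition 2.** *Let $P\in\mathcal P_s(M)$ and let $v_0$ be a unit vector with $v_0^T\beta^*>0$. Put $\sigma=1/(v_0^T\beta^*)$ and $v^*=\sigma\beta^*$, and let $\psi$ be the density of $x^Tv_0$ at zero. Then $c\le\psi\le C$ and*
$$
\|\nabla D(v^*)\|_2\le C\sigma^{1+\bar s},\qquad |D(v^*)-\pi^2\psi\sigma^2/3|\le C\sigma^2(\sigma+\|v^*-v_0\|_2)^{\bar s}.
$$

Fix an integer $K\ge2$. For vectors $v_1,\dots,v_K$ and a scalar- or vector-valued function $g$, define
$$
\mathcal Eg(v_1,\dots,v_K)=\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}c_S\,g(\bar v_S),\qquad c_S=\frac{(-1)^{K-|S|}|S|^K}{K!},\qquad \bar v_S=\frac1{|S|}\sum_{i\in S}v_i .
$$
The following classical identity says that, on polynomials, $\mathcal E$ deletes every term in which an argument is repeated.

**Proposition 3.** *Let $g(v)=T[v-v^*,\dots,v-v^*]$, where $T$ is a symmetric $j$-linear map and $0\le j\le K$. With $d_i=v_i-v^*$,*
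$$
\mathcal Eg(v_1,\dots,v_K)=\binom Kj^{-1}\sum_{i_1<\dots<i_j}T[d_{i_1},\dots,d_{i_j}].
$$
*In particular, $\sum_Sc_S=1$.*

## 5. Main results

### 5.1. The estimator

Put $\lambda=(p/n)^{1/10}$ and form three disjoint parts of the sample, each of size $\bar n=\lfloor n/3\rfloor$. The construction is needed only for large $n/p$.

*Step 1.* On the first part, let $\check\beta$ maximise the logistic likelihood subject to $\|\beta\|_2\le1/\lambda$. If $\|\check\beta\|_2\le1/(2\lambda)$, return $\tilde\beta=\check\beta$. Otherwise set
$$
v_0=\check\beta/\|\check\beta\|_2,\qquad \Pi=I-v_0v_0^T,\qquad \mathcal V=\{v:v_0^Tv=1,\ \|v-v_0\|_2\le\lambda^{1/2}\}.
$$

*Step 2.* On the second part, compute
$$
\hat H=\frac1{\bar n\lambda}\sum_i\Pi x_ix_i^T\Pi\,\mathbb 1(|x_i^Tv_0|\le\lambda),\qquad
\hat\psi=\frac1{2\bar n\lambda}\sum_i\mathbb 1(|x_i^Tv_0|\le\lambda).
$$
Let $A$ be the Moore–Penrose inverse of $\hat H$.

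*Step 3.* Let $J$ be the least integer with $(2K)^Jp/n\ge\lambda$, and take a complete $K$-ary tree of depth $J$. Give each node at depth $j<J$ its own batch of $n_j=\lfloor\bar n(2K)^{-j}/2\rfloor$ observations from the third part. This is possible because $\sum_jK^jn_j\le\bar n$. Each batch defines a map
$$
\hat G(v)=v+\frac1{n_j}A\sum_ix_i\{Y_i-\mathrm{sign}(x_i^Tv)\}.
$$
Every leaf has the value $v_0$. The value of any other node is the Euclidean projection onto $\mathcal V$ of $\mathcal E\hat G(v_1,\dots,v_K)$, where $v_1,\dots,v_K$ are the values of its children. Let $\hat v$ be the value of the root.

*Step 4.* Let $v_1,\dots,v_K$ be the values of the children of the root, and let $\hat D(v)$ be the average of $|x_i^Tv|-Y_ix_i^Tv$ over the root's batch. Return
$$
\tilde\beta=\hat v/\hat\sigma,\qquad \hat\sigma^2=\frac{3\,\mathcal E\hat D(v_1,\dots,v_K)}{\pi^2\hat\psi}.
$$
If $\hat\sigma^2$ is undefined or not positive, return $\check\beta$.

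The computation consists of one convex programme, one matrix inversion and one pass through the remaining data. It does not use $M$, $R$ or $B$.

### 5.2. Consistent estimation

**Theorem 2.** *Fix $s$, $M$ and an integer $K\ge s+1$. Suppose that $R\ge1$ satisfies (1), so that*
$$
r_n=(Rp^{3/4}/n)^{1/2}+R^2(p/n)^{2+s}+(p/n)^{\bar s/20}\to0 .
$$
*Then, uniformly over $P\in\mathcal P_s(M)$ and $\|\beta^*\|_2\le R$, there are a random scalar $\varrho$ and a random vector $\zeta$ with*
$$
\tilde\beta=(1+\varrho)\beta^*+\zeta,\qquad |\varrho|+\|\zeta\|_\infty=O_P(r_n). \tag{3}
$$
*In particular, for all fixed $B,t>0$,*
$$
\sup_{P\in\mathcal P_s(M)}\ \sup_{\beta^*\in\Theta(R,B)}\mathrm{pr}(\|\tilde\beta-\beta^*\|_\infty\ge t)=o(1). \tag{4}
$$

Since $|\alpha^Tb|\le d^{1/2}\|b\|_\infty$ for unit vectors $\alpha$ with at most $d$ non-zero entries, (4) also covers the sparse contrasts considered by Lewis & Battey. It has a conditional form as well. If $\pi_n$ is the left side of (4), Markov's inequality gives, for each $P$ and $\beta^*$, a set of designs of probability at least $1-\pi_n^{1/2}$ on which the error probability given $X$ is at most $\pi_n^{1/2}$.

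Taking $R\asymp p^{1/2}$ answers the question in section 1.1.

**Corollary 1.** *Let $K=3$, fix $s,M,B>0$, and put $a(s)=\min\{(2+s)/(3+s),\,4/5\}$. If $p=o\{n^{a(s)}\}$, then uniformly over $P\in\mathcal P_s(M)$,*

*(i) $\|\tilde\beta-\beta^*\|_\infty=o_P(1)$, uniformly over $\|\beta^*\|_\infty\le B$;*

*(ii) $p^{-1/2}\|\tilde\beta-\beta^*\|_2=o_P(1)$, uniformly over $p^{-1/2}\|\beta^*\|_2\le B$.*

*Conversely, let $M$ be as in Theorem 1. If $s\ge2$, no estimator satisfies (i) or (ii) unless $p=o(n^{4/5})$. If $s<2$, none does when $p\ge n^{a(s)+\xi}$ for some fixed $\xi>0$.*

The critical exponent rises from $2/3$, as $s\downarrow0$, through $3/4$ for Lipschitz densities, to $4/5$ at $s=2$. Beyond that point, knowing the covariates to be standard Gaussian would not enlarge the range of dimensions.

## 6. Relevance to separated data

The additional range covered by Theorem 2 is one in which the data are separated, and not only for Gaussian covariates.

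**Proposition 4.** *Let the covariates be as in Example 1. If $p\to\infty$ and $\gamma p/n\to\infty$, the data are completely separated with probability tending to one. If also $\beta^*\in\Theta(R,B)$ and the conditions of Theorem 2 hold, then for every $t>0$,*
$$
\mathrm{pr}(\|\tilde\beta-\beta^*\|_\infty<t\ \text{ and the data are completely separated})\to1 .
$$

For instance, this applies when all coefficients equal $\pm1$ and $n^{2/3}\ll p\ll n^{4/5}$.

The preliminary estimator assumed by Lewis & Battey is not available uniformly in this range. For $B\le R\le Bp^{1/2}$ and standard Gaussian covariates, Lemma S3 shows that every estimator has $\ell_2$-error of order at least $Rp/n$ somewhere in $\Theta(R,B)$. When $Rp/n\to\infty$ and $p=o(n)$, there is therefore no uniformly consistent $\hat\eta$, although under (1) every coefficient can still be estimated.

## 7. Discussion

Theorem 2 concerns independent rows and $p=o(n)$. It does not cover the sparse problems with $p\asymp n$, or the arbitrary fixed designs, that Lewis & Battey can handle when their second condition holds. Theorem 1 and the remark ending section 2 show that restrictions on both the dimension and the design are unavoidable once that condition is dropped.

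The second term in (1) is shown to be optimal only up to a factor $n^\xi$, for arbitrary $\xi>0$. If $p\le n^{1-\xi}$ and $s\ge2/\xi$, that term is inactive, and $Rp^{3/4}=o(n)$ is necessary and sufficient throughout $\max(1,B)\le R\le Bp^{1/2}$. We have not derived a limiting distribution, and the exponent in $\lambda$ was chosen to simplify the proof rather than for small samples.

## References

Albert, A. & Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* **71**, 1–10.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Candès, E. J. & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27–42.

Chardon, H., Lerasle, M. & Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

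Chen, J. & Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chen, X., Liu, L. & Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Diakonikolas, I., Kane, D. M. & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science*.

Hsu, D. & Mazumdar, A. (2023). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.

Jacques, L., Laska, J. N., Boufounos, P. T. & Baraniuk, R. G. (2013). Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory* **59**, 2082–2102.

Koltchinskii, V. & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

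Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lewis, R. M. & Battey, H. S. (2024). On inference in high-dimensional logistic regression models with separated data. *Biometrika* **111**, 989–1011.

Lin, L., Su, F., Mou, W., Ding, P. & Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks* **6**, 1556–1559.

Matsumoto, N. & Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.

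Ramshaw, L. (1989). Blossoms are polar forms. *Comput. Aided Geom. Design* **6**, 323–358.

Schucany, W. R., Gray, H. L. & Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* **66**, 524–533.

Sur, P. & Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. U.S.A.* **116**, 14516–14525.

Thrampoulidis, C., Oymak, S. & Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. In *Proc. 28th Conf. Learning Theory*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

---

# Supplementary material

## 1. Proofs of main results

### Proof of Theorem 1

In both cases $p\to\infty$. Put $k=\lfloor p/3\rfloor$ and $\eta=k/n\le1/3$. Choose a unit vector $v\in\mathbb R^k$ with $\|v\|_\infty=\max(k^{-1/2},B/R)$. With $U_1,\dots,U_k$ independent and uniform on $[-1,1]$, let
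$$
w=\eta k^{-1/2}\big(U_1,\dots,U_k,(1-U_1^2)^{1/2},\dots,(1-U_k^2)^{1/2}\big)^T,\qquad u=\big((1-\eta^2)^{1/2}v^T,\ w^T,\ 0\big)^T\in\mathbb R^p.
$$
Then $\|w\|_2=\eta$ and $\|u\|_2=1$. For $p\ge8$ we have $\|u\|_\infty\le2B/R$, so $\gamma u\in\Theta(R,B)$ for $\gamma\in[R/4,R/2]$.

The first $k$ entries of $\gamma u$ are not random. For two values $\gamma_0$ and $\gamma_1$ with $|\gamma_1-\gamma_0|\ge cR$, they differ by at least $cB$ in the $\ell_\infty$-norm and $cR$ in the $\ell_2$-norm. By Le Cam's two-point argument, it suffices to find two such values, with covariate distributions in $\mathcal P_s(M)$, for which the laws of the data, averaged over $w$, are within $1/2$ in total variation.

For standard Gaussian $x$, write $x^Tu=t+z^Tw$, where $z\sim N_{2k}(0,I)$ and $t\sim N(0,1-\eta^2)$ are independent. The density of $t$ is at most one. Given the posterior distribution $\nu$ of $w$ based on other observations, let
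$$
Q(y)=\nu\{w:-z^Tw\le y\}. \tag{S1}
$$

*Case (a).* Take standard Gaussian covariates and the parameter $\log\gamma$. Consider the $m$th observation, $m\le2n$, and let $\nu$ be the posterior given its predecessors. Given these and $x_m$, the probability that $Y_m=1$ is $\bar Q=\mathbb E_LQ(t+L/\gamma)$. Its derivative in $\log\gamma$, with $\nu$ held fixed, is
$$
\dot Q=-\gamma^{-1}\mathbb E_L\{LQ'(t+L/\gamma)\}=-\gamma^{-2}\mathbb E_L\{\chi(L)Q''(t+L/\gamma)\}.
$$
The second equality is integration by parts, with $\chi(y)=\int_y^\infty rF'(r)\,dr/F'(y)\le4(1+|y|)$.

The conditional expectation of the $m$th score, given the first $m$ observations, is $\dot Q/\bar Q$ if $Y_m=1$ and $-\dot Q/(1-\bar Q)$ otherwise. The quantity $V_m$ of Lemma S5 therefore equals $\mathbb E[\dot Q^2/\{\bar Q(1-\bar Q)\}]$. Jensen's inequality gives $\mathbb E_L\{Q(1-Q)\}(t+L/\gamma)\le\bar Q(1-\bar Q)$. By the Cauchy–Schwarz inequality, integration over $t$ and Lemma S4,
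$$
V_m\le\gamma^{-4}\,\mathbb E\{\chi(L)^2\}\ \mathbb E\int\frac{(Q'')^2}{Q(1-Q)}\le CR^{-4}\eta^{-3}.
$$
Lemma S5 bounds the Fisher information of the averaged model by $I_n\le Cn^4/(R^4p^3)=O(1)$, uniformly over $\gamma\in[R/4,R/2]$. The total variation distance is at most $\tfrac12|\log(\gamma_1/\gamma_0)|\sup I_n^{1/2}$. Hence $\gamma_0=R/4$ and $\gamma_1=(1+c)R/4$ serve for small $c$.

*Case (b).* Put $\gamma_0=R/4$, $\gamma_1=R/2$ and $h=\eta n^{-\xi/(2+s)}$. Then $R^2h^{2+s}\ge cn^\xi$, and in particular $Rh\to\infty$. Fix an integer $l$ with $n(h/\eta)^{l+1}\to0$.

Choose smooth functions $b_0,\dots,b_{l-1}$ supported in $[1,2]$ with $\int y^jb_i(y)\,dy=\mathbb 1(i=j)$ for $0\le i,j<l$. Set
$$
g(y)=\sum_i\alpha_ib_i(|y|/h),\qquad \Delta(y)=F(\gamma_1y)\{1+g(y)\}-F(\gamma_0y).
$$
We choose the $\alpha_i$ so that $\int y^j\Delta(y)\,dy=0$ for $0\le j<l$. These equations read
$$
\sum_i\alpha_i\int_1^2y^jb_i(y)\{F(\gamma_1hy)+(-1)^jF(-\gamma_1hy)\}\,dy=\int y^j\{F(\gamma_0hy)-F(\gamma_1hy)\}\,dy .
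$$
The matrix on the left tends to the identity. The right side vanishes for $j=0$, by oddness, and is $O\{(Rh)^{-j-1}\}$ otherwise. For large $n$ there is thus a solution with $\alpha_i=O\{(Rh)^{-2}\}$, and
$$
\|g\|_{C^s(\mathbb R)}=O(R^{-2}h^{-2-s})=o(1),\qquad \int|y|^l|\Delta(y)|\,dy\le Ch^{l+1}.
$$

Under the first hypothesis, $x$ has the standard Gaussian density $\phi_p$ and $\beta^*=\gamma_0u$. Under the second, $\beta^*=\gamma_1u$ and $x$ has density
$$
\phi_p(x)\{1+g(x^Tu)\}/Z, \tag{S2}
$$
where $Z=1+o(1)$ does not depend on $w$. The density of $Ox$ at $y\in\mathbb R^2$ is then
$$
\phi_2(y)\big[1+\mathbb E\,g\{y^TOu+(1-\|Ou\|_2^2)^{1/2}G\}\big]/Z,\qquad G\sim N(0,1).
$$
The factor in square brackets has bounded $C^s$-norm and tends uniformly to one. Both covariate distributions therefore lie in $\mathcal P_s(M)$ once $M$ exceeds a constant depending on $s$.

Let $P^{(i)}$ be the law of the data, averaged over $w$, when the first $i$ observations follow the second hypothesis and the rest follow the first. The observations other than the $i$th have the same law under $P^{(i-1)}$ and $P^{(i)}$, and yield the same posterior $\nu$. As $g$ is even, the two conditional densities of the $i$th observation at $(x,y)$ are
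$$
\phi_p(x)\,\mathbb E_\nu F(\gamma_0yx^Tu),\qquad \phi_p(x)\,\mathbb E_\nu\{F(\gamma_0yx^Tu)+\Delta(yx^Tu)\}/Z .
$$
Put $\varepsilon=\mathbb E|\mathbb E_\nu\Delta(x^Tu)|$, with $x$ standard Gaussian and independent of $\nu$. Then $|Z-1|\le2\varepsilon$, and the $L^1$-distance between $P^{(i-1)}$ and $P^{(i)}$ is at most $2\varepsilon+|Z-1|\le4\varepsilon$. By Taylor's theorem, the vanishing moments of $\Delta$ and Lemma S4,
$$
\varepsilon=\mathbb E\Big|\int\Delta(y)Q'(t-y)\,dy\Big|\le Ch^{l+1}\,\mathbb E\|Q^{(l+1)}\|_\infty\le C(h/\eta)^{l+1}.
$$
Summing over $i$, the distance between $P^{(0)}$ and $P^{(n)}$ tends to zero. $\square$

### Proof of Proposition 1

For orthonormal $e_1,e_2$, let $f$ be the density of $(x^Te_1,x^Te_2)$ and put $\varphi(t)=\Lambda(e_1+te_2)$. Then
$$
\varphi''(t)=2\int g^2f(-tg,g)\,dg. \tag{S3}
$$
Definition 1 permits $\lceil s\rceil-1$ differentiations under the integral and gives the analogue of (2) for the last derivative. Hence $\|\varphi\|_{C^{2+s}([-1,1])}\le C$.

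For $1/2\le\|v\|_2\le3$ and a unit vector $a$, take $e_1=v/\|v\|_2$ and write $a=a_1e_1+a_2e_2$. By homogeneity,
$$
\Lambda(v+ta)=(\|v\|_2+ta_1)\,\varphi\{ta_2/(\|v\|_2+ta_1)\}.
$$
As a function of $t\in[-1/4,1/4]$, this has $C^{2+s}$-norm at most $C$.

Convolve $\Lambda$ with a smooth probability density supported in a ball of radius $\delta\le1/4$ about zero. The result is smooth, and satisfies the same bound along lines through any $v$ with $3/4\le\|v\|_2\le2$. By polarisation, its derivatives at $v$ of order up to $\lceil s\rceil+1$ have operator norm at most $C$. Its Taylor polynomial of that degree has remainder at most $C\|d\|_2^{2+s}$ for $\|d\|_2\le1/4$. Letting $\delta\to0$ along a subsequence gives $T_v$, with
$$
|\Lambda(v+d)-T_v(d)|\le C\|d\|_2^{2+s}\qquad(\|d\|_2\le1/4).
$$
In particular, $\nabla T_v(0)=\nabla\Lambda(v)$. Comparison with (S3) gives the formula for $a^TH(v)a$, which is bounded below because $f\ge c$ near the origin.

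Now let $v$ and $d$ be as in the statement. The polynomial $d'\mapsto T_v(d+d')-T_{v+d}(d')$ is bounded by $C\|d\|_2^{2+s}$ on $\|d'\|_2\le\|d\|_2$. Restrict it to lines through zero and use the equivalence of norms on univariate polynomials of fixed degree. Its gradient and Hessian at zero then have norms at most $C\|d\|_2^{1+s}$ and $C\|d\|_2^s$. Since $\|\nabla^2T_v(d)-H(v)\|_2\le C\|d\|_2$, the remaining claims follow. $\square$

### Proof of Proposition 2

The bounds on $\psi$ follow from Definition 1. For a unit vector $a=a_1u+a_2e$, with $e$ a unit vector orthogonal to $u$, let $f$ be the density of $(x^Tu,x^Te)$. Put $m(t)=\int(a_1t+a_2g)f(t,g)\,dg$. By (2), $|m(t)-m(0)|\le C|t|^{\bar s}$. Therefore
$$
|a^T\nabla D(v^*)|=\Big|2\int\mathrm{sign}(t)F(-\gamma|t|)\{m(t)-m(0)\}\,dt\Big|\le C\gamma^{-1-\bar s}\le C\sigma^{1+\bar s}.
$$

Next write $v^*=v_0+\theta e$, with $e$ a unit vector orthogonal to $v_0$ and $\theta=\|v^*-v_0\|_2$. Let $f$ now be the density of $(x^Tv_0,x^Te)$. By (2), the density of $x^Tv^*$ is
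$$
f_*(t)=\int f(t-\theta g,g)\,dg=\psi+O(|t|^{\bar s}+\theta^{\bar s}).
$$
The result follows from $D(v^*)=2\sigma^2\int|t|F(-|t|)f_*(\sigma t)\,dt$ and $\int|t|F(-|t|)\,dt=\pi^2/6$. $\square$

### Proof of Proposition 3

We have
$$
|S|^Kg(\bar v_S)=\sum_{(i_1,\dots,i_K)\in S^K}T[d_{i_1},\dots,d_{i_j}].
$$
On multiplying by $(-1)^{K-|S|}$ and summing over $S$, inclusion–exclusion leaves only the $K!$ tuples that contain every index. Each set of $j$ indices occupies the first $j$ positions in $j!(K-j)!$ of them. $\square$

### Proof of Theorem 2

Since $R\ge1$, condition (1) gives $\lambda\to0$. We take $n$ large throughout. By Lemma S2, if the procedure stops at Step 1, then (3) holds with $\varrho=0$. Otherwise, outside an event of vanishing probability, and in the notation of Proposition 2,
$$
\begin{gathered}
1/\gamma\le\sigma\le2/\gamma,\qquad \sigma+\|v^*-v_0\|_2\le C\lambda,\\
\|A\|_2\le C,\qquad \|\Pi-AH(v^*)\Pi\|_2+|\hat\psi-\psi|\le C\lambda^{\bar s}.
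\end{gathered}\tag{S4}
$$
Condition on the first two parts of the sample and assume (S4). Then $v^*\in\mathcal V$. Put $\epsilon_j=\sigma+(2K)^jp/n$ and $\epsilon=\epsilon_0$. For $j<J$,
$$
\epsilon_{j+1}\le2K\epsilon_j,\qquad n_j\ge cn(2K)^{-j},\qquad p/n_j\le C\epsilon_j,\qquad \lambda\le\epsilon_J\le C\lambda .
$$

*Expansion at a node.* Consider a node at depth $j<J$. The errors $d_i=v_i-v^*$ of its children are independent and identically distributed, and independent of its batch. They are orthogonal to $v_0$, and $\delta=\max_i\|d_i\|_2\le2\lambda^{1/2}$.

Write $\hat G(v)=v-A\nabla D(v)+A\,\Xi(v)$, where $\Xi(v)$ is the centred batch average of $x_i\{Y_i-\mathrm{sign}(x_i^Tv)\}$. By Proposition 1,
$$
\nabla D(v^*+d)=\nabla D(v^*)+\nabla T_{v^*}(d)-\nabla T_{v^*}(0)+O(\|d\|_2^{1+s}).
$$
By Proposition 3, the error before projection, $\tilde d=\mathcal E\hat G(v_1,\dots,v_K)-v^*$, is therefore
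$$
\tilde d=-A\nabla D(v^*)+\sum_{i=1}^KB_id_i+\mathcal R+A\sum_Sc_S\,\Xi(\bar v_S),\qquad \|\mathcal R\|_2\le C\delta^{1+s}. \tag{S5}
$$
Here $B_id_i$ collects the linear term $K^{-1}\{\Pi-AH(v^*)\Pi\}d_i$ and the multilinear terms whose largest index is $i$. Thus $B_i$ depends only on $d_1,\dots,d_{i-1}$, and $\|B_i\|_2\le C(\lambda^{\bar s}+\lambda^{1/2})\le C\lambda^{\bar s/2}$.

*Length of the error.* Fix $q=4+8s$, and let $\theta_j$ be the $L^q$-norm of the Euclidean error at depth $j$. Lemma S1, applied to each coordinate, and Minkowski's inequality bound the conditional $L^q$-norm of $\|\Xi(\bar v_S)\|_2$ by $C\{p(\sigma+\delta+1/n_j)/n_j\}^{1/2}$. Projection onto $\mathcal V$ cannot increase the distance to $v^*$. Hence, by (S5) and Proposition 2,
$$
\theta_j\le(\mathbb E\|\tilde d\|_2^q)^{1/q}\le C\sigma+C\lambda^{\bar s/2}\theta_{j+1}+C\{\epsilon_j(\theta_{j+1}+\epsilon_j)\}^{1/2}\le\frac{\theta_{j+1}}{4K}+C\epsilon_j .
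$$
As $\theta_J\le C\lambda\le C\epsilon_J$, backward induction gives, with $C$ free of $j$,
$$
\theta_j\le(\mathbb E\|\tilde d\|_2^q)^{1/q}\le C\epsilon_j. \tag{S6}
$$

*Linear functions of the error.* For $m\in\{1,p\}$ and a random vector $Z\in\mathbb R^p$, define the seminorm
$$
\langle Z\rangle_m=\sup\{(\mathbb E\|WZ\|_4^4)^{1/4}:W\in\mathbb R^{m\times p},\ \|W\|_2\le1\}.
$$
It satisfies $\langle Z\rangle_m\le(\mathbb E\|Z\|_2^4)^{1/4}$ and $\langle Z\rangle_m\le m^{1/4}\langle Z\rangle_1$. Let $\omega_j$ be its value for the error at depth $j$.

We bound the terms of (S5) in turn. Since $B_i$ is independent of $d_i$, we have $\langle B_id_i\rangle_m\le C\lambda^{\bar s/2}\omega_{j+1}$. By Proposition 2 and (S6), the first term and $\mathcal R$ contribute at most $C(\epsilon_j^{1+s}+\sigma^2)$. By Lemma S1 and (S6), the last term contributes at most $Cm^{1/4}(\epsilon_j/n_j)^{1/2}$.

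It remains to allow for the projection. The point $v^*+\tilde d$ lies in the hyperplane $v_0^Tv=1$, so it is moved only if $\|\tilde d\|_2>\lambda^{1/2}/2$, and then by at most $\|\tilde d\|_2$. The displacement is thus at most $C\lambda^{-s}\|\tilde d\|_2^{1+2s}$. By (S6) and $\epsilon_j\le C\lambda$, its $L^4$-norm is at most $C\epsilon_j^{1+s}$.

Put $\kappa=(2K)^{1+s}$ and $a_m=m^{1/4}(\epsilon/n)^{1/2}+\epsilon^{1+s}+\sigma^2$. For large $n$ we have shown that
$$
\omega_j\le\kappa^{-2}\omega_{j+1}+C\kappa^ja_m .
$$
Also $\omega_J\le1$, and $(2K)^{-J}\le(p/n)^{9/10}$ gives $\kappa^{-2J}\le\epsilon^{1+s}$. Iterating yields
$$
\omega_0+\omega_1\le Ca_m. \tag{S7}
$$

*The scale.* Let the $d_i$ now refer to the children of the root. By Propositions 1 and 3,
$$
\mathcal ED(v_1,\dots,v_K)-D(v^*)=\frac1K\sum_i\nabla D(v^*)^Td_i+\sum_{i\ge2}b_i^Td_i+O(\delta^{2+s}),
$$
where $b_i$ depends only on $d_1,\dots,d_{i-1}$ and $\|b_i\|_2\le C\max_{i'<i}\|d_{i'}\|_2$.

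Conditioning on $b_i$, and using (S6) and (S7) with $m=1$, gives $\mathbb E|b_i^Td_i|\le C\epsilon a_1$. The other two terms satisfy the same bound by Proposition 2 and (S6). By Lemma S1, $\hat D(\bar v_S)$ has conditional mean $D(\bar v_S)$ and conditional variance at most $C(\sigma+\delta)^3/n$. Therefore
$$
\sigma^{-2}\,\mathbb E|\mathcal E\hat D-D(v^*)|\le C\gamma^2\epsilon a_1\le C\Big\{\Big(\frac\gamma n\Big)^{1/2}+\frac{\gamma^2p^{3/2}}{n^2}+\gamma^2\Big(\frac pn\Big)^{2+s}+\lambda^{\bar s}\Big\}\le Cr_n .
$$
With Proposition 2 and (S4), this gives $\hat\sigma^2/\sigma^2=1+O_P(r_n)$.

*Conclusion.* Set $\varrho=\sigma/\hat\sigma-1=O_P(r_n)$ and $\zeta=(\hat v-v^*)/\hat\sigma$. By (S7) with $m=p$ and $W=I$, we have $\|\zeta\|_\infty=O_P(\gamma a_p)$, where
$$
\gamma a_p\le C\Big\{\Big(\frac{\gamma p^{1/2}}n\Big)^{1/2}+\frac{\gamma p^{3/4}}n+\gamma\Big(\frac pn\Big)^{1+s}+\lambda^{\bar s}\Big\}\le Cr_n .
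$$
The last step uses $2\gamma(p/n)^{1+s}\le\gamma^2(p/n)^{2+s}+(p/n)^s$. This proves (3), and (4) follows. $\square$

### Proof of Corollary 1

For $s>2$, the class $\mathcal P_s(M)$ is contained in $\mathcal P_2(M')$ for some $M'$. For (i) and (ii) we may therefore assume $s\le2$, so that $K=3\ge s+1$. With $R=\max(1,B)p^{1/2}$, condition (1) is equivalent to $p=o\{n^{a(s)}\}$. Both claims follow from (3), since $p^{-1/2}\|\zeta\|_2\le\|\zeta\|_\infty$.

For the converse, apply Theorem 1 with $R=Bp^{1/2}$. If $p\ne o(n^{4/5})$, then (a) holds along a subsequence. If $s<2$ and $p\ge n^{a(s)+\xi}$, then (b) holds for large $n$. $\square$

### Proof of Proposition 4

Condition on $(\mu_i,u^TG_i,L_i)$ for all $i$; these determine the responses. The projections of the vectors $Y_iG_i$ onto $u^\perp$ are independent standard Gaussian vectors in that subspace. Let them be the rows of $\tilde G$.

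Let $a$ range over unit vectors of $\mathbb R^n$ with non-negative entries, and $w$ over unit vectors orthogonal to $u$. Put $\Psi(a,w)=\sum_ia_iY_i(x_i^T\beta^*+\mu_i^Tw)$ and
$$
\Phi=\min_a\max_w\{\tau a^T\tilde Gw+\Psi(a,w)\},\qquad \Phi'=\min_a\max_w\{\tau a^Tg+\tau h^Tw+\Psi(a,w)\},
$$
where $g$ and $h$ are independent standard Gaussian vectors in $\mathbb R^n$ and $u^\perp$.

If the data are not completely separated, Gordan's theorem of the alternative gives an $a$ with $\sum_ia_iY_ix_i=0$, so that $\Phi\le0$. Gordon's comparison inequality, valid for compact index sets and continuous $\Psi$, states that $\mathrm{pr}(\Phi<t)\le2\,\mathrm{pr}(\Phi'\le t)$ for every $t$ (Thrampoulidis et al., 2015). It thus suffices to show that $\mathrm{pr}(\Phi'\le0)\to0$.

Choose $w=h/\|h\|_2$ and put $V_i=2|L_i|+|\mu_i^Tw|+\tau|g_i|$. Since $Y_ix_i^T\beta^*\ge|x_i^T\beta^*|-2|L_i|$,
$$
\Phi'\ge\tau\|h\|_2-\Big\{\sum_iV_i^2\,\mathbb 1(\gamma|x_i^Tu|\le V_i)\Big\}^{1/2}.
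$$
Now remove the conditioning. Given $(\mu_i,L_i,g_i,h)$, the density of $x_i^Tu$ is at most $1/\tau$. The sum therefore has expectation at most $Cn/\gamma=o(p)$, while $\|h\|_2^2/p\to1$ in probability. This proves the first claim, and the second follows from (4). $\square$

## 2. Proofs of additional results

**Lemma S1.** *In the setting of Proposition 2, fix $v$, put $e=\sigma+\|v-v^*\|_2$, and let $E$ be the event $Y\ne\mathrm{sign}(x^Tv)$. For every unit vector $a$ and fixed $q\ge2$,*
$$
\mathbb E(|a^Tx|^q\mathbb 1_E)\le Ce,\qquad \mathbb E\{(x^Tv)^2\mathbb 1_E\}\le Ce^3 .
$$
*For a batch of size $N$, the $L^q$-norm of $a^T\Xi(v)$ is at most $C\{(e+1/N)/N\}^{1/2}$.*

*Proof.* Write $v-v^*=\theta b$ with $\|b\|_2=1$, and put $V=\max(|a^Tx|,|b^Tx|,|L|)$. On $E$, the numbers $x^Tv^*+\sigma L$ and $x^Tv^*+\theta b^Tx$ have opposite signs. Hence $|x^Tu|\le|x^Tv^*|\le eV$ and $|x^Tv|\le eV$.

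It suffices to show that $\mathbb E\{V^q\mathbb 1(|x^Tu|\le eV)\}\le Ce$, and for this $V$ may be replaced by each of its three constituents in turn. For $|L|$, use independence and the bounded density of $x^Tu$. For $|a^Tx|$, work in a plane containing $u$ and $a$. In polar coordinates, the expectation is at most
$$
M\int_{\mathbb R^2}\|z\|_2^q\,\mathbb 1(|z_1|\le e\|z\|_2)\exp(-\|z\|_2^2/M)\,dz\le Ce .
$$
The same applies to $|b^Tx|$.

Rosenthal's inequality now bounds the $L^q$-norm of $a^T\Xi(v)$ by $C\{(e/N)^{1/2}+(e/N)^{1/q}N^{2/q-1}\}$. The second term is a weighted geometric mean of $(e/N)^{1/2}$ and $1/N$. $\square$

**Lemma S2.** *Let $p/n\to0$. Uniformly over $P\in\mathcal P_s(M)$ and $\beta^*\in\mathbb R^p$, outside an event of vanishing probability, either the procedure stops at Step 1 with $\|\check\beta-\beta^*\|_2=O_P(\lambda^{1/2})$, or it continues and (S4) holds.*

*Proof.* Let $\ell(\beta)=\mathbb E\log\{1+\exp(-Yx^T\beta)\}$, and let $\beta_\lambda$ minimise $\ell$ over $\|\beta\|_2\le1/\lambda$. For $\beta$ in this ball and a unit vector $a$, take coordinates in a plane containing both, with $\beta$ along the first axis. Restricting the expectation to $|z_1|\le c\lambda$, $|z_2|\le c$ gives
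$$
a^T\nabla^2\ell(\beta)a=\mathbb E\{F'(x^T\beta)(a^Tx)^2\}\ge c\lambda^3.
$$
By symmetrisation and contraction, the expected supremum over the ball of the absolute difference between $\ell$ and its empirical version is at most $C\lambda^{-1}(p/n)^{1/2}=C\lambda^4$. Hence $\mathbb E\|\check\beta-\beta_\lambda\|_2^2\le C\lambda$.

If $\gamma\le1/\lambda$, then $\beta_\lambda=\beta^*$. Otherwise $\|\beta_\lambda\|_2=1/\lambda$ and, with $t=x^Tu$,
$$
\ell(\beta_\lambda)\le\ell(u/\lambda)=\mathbb E\log(1+e^{-|t|/\lambda})+\lambda^{-1}\mathbb E\{|t|F(-\gamma|t|)\}\le C\lambda .
$$
The misclassification probability of any $\beta$ is at most $\ell(\beta)/\log2$. Thus $x^T\beta_\lambda$ and $x^Tu$ differ in sign with probability at most $C\lambda$. Since $f\ge c$ near the origin, the angle between $\beta_\lambda$ and $u$ is at most $C\lambda$.

Work on the event $\|\check\beta-\beta_\lambda\|_2\le1$. If the procedure stops, then $\|\beta_\lambda\|_2<1/\lambda$, so $\beta_\lambda=\beta^*$. If it continues, then $\gamma\ge\|\beta_\lambda\|_2\ge1/(4\lambda)$ and $\|v_0-u\|_2\le C\lambda$. This gives the first line of (S4).

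Now condition on $v_0$. By (2) and Proposition 1,
$$
\|\mathbb E\hat H-\Pi H(v_0)\Pi\|_2+\|H(v_0)-H(v^*)\|_2+|\mathbb E\hat\psi-\psi|\le C\lambda^{\bar s}.
$$
The second moment matrix of $\bar n\ge p$ independent copies of a vector with bounded sub-Gaussian norm is within $O_P\{(p/\bar n)^{1/2}\}$ of its expectation in operator norm (Vershynin, 2012, Remark 5.40). Applied to $\Pi x\,\mathbb 1(|x^Tv_0|\le\lambda)$, this gives $\|\hat H-\mathbb E\hat H\|_2=O_P(\lambda^4)$. Also $\mathrm{var}(\hat\psi)\le C/(n\lambda)\le C\lambda^9$. As $\Pi H(v_0)\Pi\succeq c\Pi$, the second line of (S4) follows. $\square$

The next two lemmas use the notation of the proof of Theorem 1. Call a sample *admissible* if it has at most $2n$ observations, independent given $w$, each with the following properties. Its coefficient vector is $\gamma_iu$ for a non-random $\gamma_i>0$. Its covariate density is either $\phi_p$ or (S2), with $|g|\le1/2$ and $g$ supported in $[-2\eta,2\eta]$.

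**Lemma S3.** *Every estimator $\hat w$, possibly randomised, based on an admissible sample satisfies*
$$
\mathrm{pr}(\|\hat w-w\|_2\le r)\le(Cr/\eta)^{k/2}\qquad(r>0).
$$

*Proof.* First suppose that all covariates are Gaussian. Then $Y_i=\mathrm{sign}(o_i+z_i^Tw)$, where the variables $o_i=t_i+L_i/\gamma_i$ have densities at most one and are independent of each other and of the $z_i$. Let $\mathcal N$ be the number of response vectors obtained as $w$ ranges over the ball of radius $\eta$.

A family of $\mathcal N$ sign vectors shatters at least $\mathcal N$ sets of indices, counting the empty set (Pajor, 1985). If a set $S$ of size $j\ge1$ is shattered, then the compact convex set $\{(o_i+z_i^Tw)_{i\in S}:\|w\|_2\le\eta\}$ meets every closed orthant, and so contains the origin. Thus $(o_i)_{i\in S}$ lies in an ellipsoid which, by Hadamard's inequality, has volume at most $\eta^j(2\pi e/j)^{j/2}\prod_{i\in S}\|z_i\|_2$. Using $(4\pi ek/j)^{j/2}\le e^{2\pi k}$ and $n\eta=k$,
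$$
\mathbb E\mathcal N\le1+\sum_{j\ge1}\frac{(2n\eta)^j}{j!}\Big(\frac{4\pi ek}j\Big)^{j/2}\le e^{9k}.
$$

Given the covariates, the $L_i$ and any auxiliary randomness, $w$ retains its prior distribution and $\hat w$ takes at most $\mathcal N$ values. By considering $U_1,\dots,U_k$, every ball of radius $r$ has prior probability at most $(Cr/\eta)^k$. The probability in the statement is therefore at most $(Cr/\eta)^k$.

In general, the joint law of $w$ and the sample has a density with respect to the law just considered. Its second moment is at most $(1+2\eta)^{2n}\le e^{4k}$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma S4.** *Let $\nu$ be the posterior from an admissible sample, let $z\sim N_{2k}(0,I)$ be independent of it, and define $Q$ by (S1). For each fixed $l\ge1$ and all large $k$, the function $Q$ is almost surely $l$ times continuously differentiable, and, with $0/0=0$,*
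$$
\mathbb E\|Q^{(l)}\|_\infty\le C\eta^{-l},\qquad \mathbb E\int\frac{(Q'')^2}{Q(1-Q)}\le C\eta^{-3}.
$$

*Proof.* Let $w'$ be a further draw from $\nu$, so that $w$ and $w'$ are independent given the sample. By Lemma S3, $\mathrm{pr}(\|w-w'\|_2\le r)\le(Cr/\eta)^{2l+2}$ once $k\ge4l+4$. The characteristic function $\hat Q$ of $Q$ therefore satisfies
$$
\mathbb E|\hat Q(\omega)|^2=\mathbb E\exp(-\omega^2\|w-w'\|_2^2/2)\le C\min(1,|\eta\omega|^{-2l-2}).
$$
Hence $\mathbb E\int|\omega|^{l-1}|\hat Q(\omega)|\,d\omega\le C\eta^{-l}$, and Fourier inversion gives the first claim.

For the second, put $W=\|Q^{(8)}\|_\infty$. On $[y-r,y]$ we have $0\le Q\le Q(y)$, so the Taylor polynomial of degree seven at $y$ is bounded there by $Q(y)+r^8W$. By equivalence of norms on polynomials, $r^2|Q''(y)|\le C\{Q(y)+r^8W\}$. The same argument applies to $1-Q$ on $[y,y+r]$. Optimising over $r$ gives the Landau–Kolmogorov bound $|Q''|\le C\min(Q,1-Q)^{3/4}W^{1/4}$.

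With $m_4=\mathbb E_\nu(z^Tw)^4$, Markov's inequality gives $\min\{Q(y),1-Q(y)\}\le m_4/y^4$. Therefore
$$
\int\frac{(Q'')^2}{Q(1-Q)}\le CW^{1/2}\int\min(Q,1-Q)^{1/2}\le CW^{1/2}m_4^{1/4}.
$$
The claim follows from Hölder's inequality, $\mathbb EW\le C\eta^{-8}$ and $\mathbb Em_4=3\eta^4$. $\square$

**Lemma S5.** *Suppose that observations are independent and identically distributed given $w$, with centred, square-integrable scores $s_1,s_2,\dots$ for a scalar parameter on which the distribution of $w$ does not depend. Let $\mathcal F_m$ be generated by the first $m$ observations. Let $S_m=\mathbb E(\sum_{i\le m}s_i\mid\mathcal F_m)$ be the score of the averaged model, and put*
$$
I_m=\mathbb E(S_m^2),\qquad V_m=\mathbb E[\{\mathbb E(s_m\mid\mathcal F_m)\}^2].
$$
*Then $I_n\le4n\max_{m\le2n}V_m$.*

*Proof.* Since $\mathbb E(s_m\mid w,\mathcal F_{m-1})=0$, the sequence $S_m$ is a martingale and $\mathbb E(S_{m-1}s_m)=0$. By exchangeability and the Cauchy–Schwarz inequality,
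$$
I_m=m\,\mathbb E(S_ms_m)=m\,\mathbb E\{(S_m-S_{m-1})\,\mathbb E(s_m\mid\mathcal F_m)\}\le m\{(I_m-I_{m-1})V_m\}^{1/2}.
$$
We may assume $I_n>0$. For $m>n$ it follows that
$$
\frac1{I_{m-1}}-\frac1{I_m}\ge\frac{I_m-I_{m-1}}{I_m^2}\ge\frac1{m^2V_m}.
$$
Summing over $m=n+1,\dots,2n$ gives the result. $\square$
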